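# Finding a Low Order Model on the Hankel Nuclear Norm Regularization Path is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization turns model order reduction into a convex problem with one regularization parameter. Blomberg, Rojas and Wahlberg approximate the Hankel singular values along the whole regularization path, to squared error $\varepsilon$, with $O(1/\varepsilon)$ convex solves for fixed data. We prove a limit on how far this can be improved. For scalar impulse responses of length $n$, with integer entries given in binary and the unweighted $H_2$ fit, it is NP-hard to decide whether the path contains a model of order at most $r$ within a given error tolerance. For every fixed $\delta>0$, the least such order is NP-hard to approximate with additive error below $n^{1-\delta}$. Unless P = NP, no method can minimize a given singular value over an initial part of the path in time polynomial in the input length and $\log(1/\varepsilon)$. The reduction separates singular values at a level that is exponentially small relative to the data.

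## 1. Introduction

Low order models are needed in control, system identification and filter design, and the search for them can be posed as minimizing the rank of a Hankel matrix. Rank minimization is intractable in general, so the rank is often replaced by the nuclear norm [3]. This leaves a convex problem with a single parameter to tune.

Let $n=2p-1$, let $g_o\in\mathbb R^n$ be a given impulse response, and let $\mathcal H(g)=(g_{i+j-1})_{i,j=1}^p$. We study

$$
\underset{g\in\mathbb R^n}{\text{minimize}}\ \ \|\mathcal H(g)\|_*\qquad\text{subject to}\ \ \|g-g_o\|\le\lambda, \tag{1}
$$

where $\|\cdot\|$ is the Euclidean norm. For $0\le\lambda\le\|g_o\|$ the solution $g_\lambda$ is unique, and $\lambda\mapsto g_\lambda$ is the *regularization path*. Write $\sigma_1(\lambda)\ge\dots\ge\sigma_p(\lambda)$ for the singular values of $\mathcal H(g_\lambda)$. As in [1], the *order* of $g$ means the rank of $\mathcal H(g)$.

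The path is computed in order to select a model. Given a tolerance $\lambda_0$, the best order that it offers is

$$
r^\star(\lambda_0)=\min_{0\le\lambda\le\lambda_0}\operatorname{rank}\mathcal H(g_\lambda).
$$

Grids with guarantees on the objective value were developed for semidefinite problems in [4] and for (1) in [2]. Blomberg, Rojas and Wahlberg [1] gave a guarantee on the singular values themselves: at most $1+n\|g_o\|^2/\varepsilon$ solutions of (1) track them with total squared error $\varepsilon$. One would like to replace $1/\varepsilon$ by a power of $\log(1/\varepsilon)$, using any search strategy, or to locate the best order directly. Both are easy for an unstructured matrix with the Frobenius fit, where the path is soft thresholding.

Exact paths can have exponentially many pieces for support vector machines [5] and for the Lasso [6]. The closest earlier results are hardness theorems for one-parameter searches. Disser and Skutella [7] showed that it is NP-hard to decide whether a parametric linear program ever uses a given variable. Sugishita and Carvalho [8] proved hardness of bilevel linear programs with one upper-level variable, and Sharma [9] proved hardness of tuning the Lasso parameter against a validation loss. These reductions design a constraint matrix or a regression matrix. In (1) the linear map and the fit are fixed, there is no validation set, and only $g_o$ can be chosen. To our knowledge, no hardness result was known for this path.

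Our main result, Theorem 5.1, is that for binary input it is NP-hard to distinguish $r^\star(\lambda_0)\le r$ from $r^\star(\lambda_0)\ge r+n^{1-\delta}$. This holds even if, in the second case, that many singular values are promised to be at least 1 for every $\lambda\le\lambda_0$. The exponent of $n$ cannot be raised to 1, since the order never exceeds $p$. The same construction gives an unconditional exponential lower bound for grids that track the order.

Two ingredients are borrowed. Repeated folding by absolute values goes back to Klee and Minty [10] and to Ben-Tal and Nemirovski [11]. Encoding Subset Sum by congruences follows Manders and Adleman [12]. The new steps are to make many folding systems run simultaneously inside (1), and to control the whole path before they start.

## 2. Bounds for the path of (1)

Index sequences from their midpoint, writing $f_j=g_{p+j}$ for $|j|<p$. Reversing the columns of $\mathcal H(g)$ gives the Toeplitz matrix $T(f)=(f_{i-j})$, which has the same singular values.

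We identify a symmetric sequence with the polynomial $f(\cos\theta)=\sum_j f_je^{\mathrm ij\theta}$. These form the space $\mathcal P$ of real polynomials of degree less than $p$, with the Euclidean inner product of sequences. The constant polynomial $\mathbf 1$ is the unit impulse at the midpoint, and a scalar added to a polynomial stands for a multiple of $\mathbf 1$. We have

$$
\operatorname{tr}T(f)=p\langle f,\mathbf 1\rangle,\qquad \|T(f)\|_F\le\sqrt p\,\|f\|. \tag{2}
$$

### 2.1 Reformulation of (1) using moments

Put $K_{\cos\theta}=(\cos j\theta)_{|j|<p}$, so that $\langle f,K_x\rangle=f(x)$. Let $\mathcal C$ be the cone of finite sums $\sum\mu_xK_x$ with *nodes* $x\in[-1,1]$ and *masses* $\mu_x\ge0$. It is closed because $\langle\mathbf 1,K_x\rangle=1$. It contains every $f\in\mathcal P$ that is nonnegative on $[-1,1]$, because $f=\frac1\pi\int_0^\pi f(\cos\theta)K_{\cos\theta}\,d\theta$.

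Each $T(K_x)$ is positive semidefinite of rank at most two. By the Vandermonde determinant, positive masses at $\ell\le p/2$ distinct nodes of $(-1,1)$ give rank exactly $2\ell$.

Given $y\in\mathcal P$ and $B>0$ with $|y|\le B$ on $[-1,1]$, set

$$
t_0=(p+1)B,\qquad g_o=t_0-y. \tag{3}
$$

Let $c(s)$ be the projection of $-(y+s)$ on $\mathcal C$, and let $q(s)=c(s)+y+s$. Then

$$
q(s)\ge0\ \text{ on }[-1,1],\qquad\langle q(s),c(s)\rangle=0. \tag{4}
$$

**Lemma 2.1.** *For $-t_0\le s\le B$, the sequence $c(s)$ is the unique solution of (1) for $\lambda(s):=\|g_o-c(s)\|$. The function $\lambda(s)$ is continuous, $\lambda(-t_0)=0$, and*

$$
\lambda(s)^2=\|g_o\|^2-2(t_0+s)\langle\mathbf 1,c(s)\rangle-\|c(s)\|^2. \tag{5}
$$

*Proof.* If $s\le-B$, then $-(y+s)\in\mathcal C$, so $q(s)=0$. In particular $c(-t_0)=g_o$.

Let $s>-t_0$ and $t=(t_0+s)/p$. By the Fejér–Riesz theorem, the nonnegative polynomial $q=q(s)$ has coefficients $q_j=\sum_i a_ia_{i-j}$ for some $a\in\mathbb R^p$. If $|s|\le B$, then

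$$
\|a\|^2=\langle q,\mathbf 1\rangle\le\|q\|\le\|y+s\|\le2B\le2t.
$$

If $s\le-B$, then $a=0$. In both cases $Z=I-aa^T/t$ has spectral norm at most one. Moreover, $tT^*(Z)=pt-q=g_o-c$, and (4) gives $\langle Z,T(c)\rangle=\operatorname{tr}T(c)=\|T(c)\|_*$. Hence every feasible $g$, symmetric or not, satisfies

$$
t\bigl(\|T(g)\|_*-\|T(c)\|_*\bigr)\ge\langle g_o-c,g-c\rangle\ge\tfrac12\|g-c\|^2. \tag{6}
$$

This proves optimality and uniqueness. Projections are continuous, and (5) follows from $g_o=t_0+s-q+c$ and (4). ∎

### 2.2 Restriction to finitely many nodes

Let $X\subset(-1,1)$ be finite with $2|X|<p$, and let $b\in\mathcal P$. Denote by $c_X(s)$ the minimizer of

$$
J_s(c)=\tfrac12\|c\|^2+\langle c,b+s\rangle
$$

over the elements of $\mathcal C$ with nodes in $X$. It is again a projection, so it is 1-Lipschitz in $s$. It is characterized by the conditions that $q_X(s):=c_X(s)+b+s$ is nonnegative on $X$ and vanishes at every node of positive mass.

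To force the nodes of $c(s)$ toward $X$, we take

$$
y=b+\Lambda W,\qquad W(x)=\prod_{x'\in X}(x-x')^2. \tag{7}
$$

**Lemma 2.2.** *Fix $S>0$. There is a constant $C'$, depending only on $p,X,b,S$, such that for $\Lambda\ge C'$ and $|s|\le S$,*

$$
\|c(s)\|\le C',\qquad\|c(s)-c_X(s)\|\le C'\Lambda^{-1/4}.
$$

*If also $q_X(s)>C'\Lambda^{-1/4}$ at all nodes outside a set $I\subset X$, then $\operatorname{rank}T(c(s))\le2|I|$.*

*Proof.* See the Appendix. ∎

### 2.3 Bound on the order for small parameter values

We use the large sieve inequality [13]. If the points $\theta_i/2\pi$ are $\vartheta$-separated modulo one, then a trigonometric polynomial $f$ with $n$ consecutive frequencies satisfies $\sum_i|f(\theta_i)|^2\le(n+\vartheta^{-1})\sum_j|f_j|^2$.

The points of $X_0=\{-j/p:1\le j<p\}$ have angles at least $1/p$ apart. Therefore

$$
\sum_{x\in X_0}f(x)^2\le9p\|f\|^2,\qquad f\in\mathcal P. \tag{8}
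$$

The next lemma keeps the order high on the entire first part of the path. It needs no information about where the nodes of $c(s)$ lie.

**Lemma 2.3.** *Let $D\ge1$ be an integer, $\xi>0$, and let $Y\subset X_0$ have $288D$ points. If $q(0)\le\xi/2$ on $Y$, then*

$$
\sigma_{2D+1}(T(c(s)))\ge4D\xi/p\qquad\text{for all }s\le-\xi.
$$

*Proof.* Put $f=c(s)-c(0)$, so that $q(s)-q(0)=f-|s|$. On $Y$ we have $f\ge|s|/2$. Thus (8) gives

$$
\|f\|\ge2|s|\sqrt{2D/p}.
$$

By (4), $\langle q(s)-q(0),f\rangle\le0$, which says $\|f\|^2\le|s|\langle\mathbf 1,f\rangle$.

Let $\sigma=\sigma_{2D+1}(T(c(s)))$. Since $T(f)\preceq T(c(s))$, all but the $2D$ largest eigenvalues of $T(f)$ are at most $\sigma$. Applying Cauchy–Schwarz to those $2D$ eigenvalues and using (2),

$$
\frac{\|f\|^2}{|s|}\le\frac{\operatorname{tr}T(f)}p\le\sqrt{2D/p}\,\|f\|+\sigma\le\frac{\|f\|^2}{2|s|}+\sigma.
$$

Hence $\sigma\ge\|f\|^2/(2|s|)\ge4D|s|/p$. ∎

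## 3. Construction

The input consists of integers $M\ge1$ and $k\ge2$ and rationals $S\ge2$, $f_i$, $\gamma_{ij}$, for $1\le i\le M$ and $1\le j\le k$. We assume

$$
\gamma_{ij}\ge\tfrac12+\sum_{l<j}\gamma_{il},\qquad|s+f_i|\le\tfrac12\sum_j\gamma_{ij}\quad\text{for }0\le s\le S. \tag{9}
$$

Let $\Gamma_i=\{\pm\gamma_{i1}\pm\dots\pm\gamma_{ik}\}$. We construct a path whose order is low when $s+f_i\in\Gamma_i$ for every $i$, and is at least two higher for each $i$ at which this clearly fails. Throughout,

$$
d=2k-1,\qquad D=2kM,\qquad p=600D,\qquad r=2Md.
$$

### 3.1 A folding system

Consider one list of weights with $\gamma_j\ge\rho/2+\sum_{l<j}\gamma_l$, where $0<\rho\le1$. Let $\Gamma$ be its set of signed sums and $\bar\gamma=1+\sum_j\gamma_j$.

The vector $\nu$ has entries $\nu_j^\pm$ for $1\le j\le k$ and $\nu_j^0$ for $1\le j<k$. Put $F_j=\nu_j^+-\nu_j^-$ and $F_0=\nu_0^0=\nu_k^0=0$. Define linear forms

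$$
L_{2j-2}=\nu_j^++\nu_j^-+\nu_{j-1}^0,\qquad L_{2j-1}=F_j+\nu_j^0,\qquad1\le j\le k.
$$

Write $F\nu=L_d=F_k$. Let $A\nu=\beta$ denote the $d$ equations

$$
L_0=\gamma_1,\qquad L_{2j-1}=\bar\gamma\ \ (j<k),\qquad L_{2j-2}=\gamma_j+\bar\gamma\ \ (j\ge2).
$$

Their solutions are

$$
\nu_j^0=\bar\gamma-F_j,\qquad\nu_j^\pm=\tfrac12(\gamma_j+F_{j-1}\pm F_j), \tag{10}
$$

with $F_1,\dots,F_k$ free. The even rows of $A$ add up to the sum $\Sigma(\nu)$ of all entries of $\nu$. Define the cost

$$
\kappa^T\nu=\sum_j\gamma_jF_{j-1}+(1+\gamma_k)\Sigma(\nu).
$$

All entries of $\kappa$ are at least one.

**Lemma 3.1.**

*(a) The rows of $A$ and $F$ are linearly independent. Every value with modulus at most $\frac12\sum_j\gamma_j$ equals $F\nu$ for a solution of $A\nu=\beta$ with all entries at least $\rho/8$.*

*(b) If $\nu\ge0$ and $|A\nu-\beta|_\infty\le\rho/(100k)$, then at least $d$ entries of $\nu$ are at least $\rho/(8k)$. If also $\operatorname{dist}(F\nu,\Gamma)\ge\rho/3$, then at least $d+1$ are.*

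*(c) Every point of $\Gamma$ equals $F\nu^*$ for a solution of $A\nu^*=\beta$ whose support $I$ has $d$ elements and whose entries on $I$ are at least $\rho/2$. The column submatrix $A_I$ is invertible. There is a vector $\pi$ such that $\kappa+A^T\pi-F^TF\nu^*$ vanishes on $I$ and is at least $\rho$ outside $I$.*

*Proof.* (a) The columns of the variables $\nu_j^\pm$ form nonsingular $2\times2$ diagonal blocks. For the second claim, take $F_j=\frac12\sum_{l\le j}\gamma_l$ for $j<k$ in (10).

(b) Put $\vartheta=\rho/(100k)$. Then $\nu_j^++\nu_j^-$ is within $2\vartheta$ of $\gamma_j+F_{j-1}$. By induction, $|F_j|\le\sum_{l\le j}\gamma_l+2j\vartheta$. It follows that $\nu_j^0\ge1/2$ and $\max(\nu_j^+,\nu_j^-)\ge\rho/5$, which accounts for $d$ entries.

The signed sums of the first $j$ weights satisfy

$$
\Gamma^{(j)}=\{\pm(\gamma_j+t):t\in\Gamma^{(j-1)}\},\qquad\Gamma^{(0)}=\{0\}.
$$

Since $|F_j|=\nu_j^++\nu_j^--2\min(\nu_j^+,\nu_j^-)$, a second induction gives

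$$
\operatorname{dist}(F_k,\Gamma)\le2\sum_j\min(\nu_j^+,\nu_j^-)+2k\vartheta.
$$

If the distance is at least $\rho/3$, one of these minima is at least $\rho/(8k)$.

(c) The recursion for $\Gamma^{(j)}$ provides $F_j\in\Gamma^{(j)}$ with $|F_j|=\gamma_j+F_{j-1}\ge\rho/2$ and the prescribed $F_k$. Define $\nu^*$ by (10). Exactly one entry of each pair is positive, and $A_I$ is triangular with unit diagonal.

On $\{A\nu=\beta\}$ we have $4\nu_j^+\nu_j^-=(\gamma_j+F_{j-1})^2-F_j^2$. Summing over $j$ gives

$$
\kappa^T\nu-\tfrac12(F\nu)^2=2\sum_j\nu_j^+\nu_j^-+\text{constant}.
$$

The gradients of the two sides at $\nu^*$ therefore differ by a combination of the rows of $A$. The gradient on the right vanishes on $I$ and is at least $\rho$ outside $I$. ∎

### 3.2 Centres and guards

Each folding system will be placed near a *centre* $x_i=1-i\zeta\in(\frac12,1)$. For $0\le\ell\le d$, let $e_{i\ell}=\partial_x^\ell K_x/\ell!$ at $x=x_i$. These $D$ vectors are linearly independent by Hermite interpolation. Call their span $\mathcal E$.

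Let $E_0$ have as columns the $e_{i\ell}$ with $\ell<d$. Let $E_1$ have as columns the components of the $e_{id}$ orthogonal to the range of $E_0$. Put $G=E_1^TE_1$ and $v=E_1^T\mathbf 1$. The orthogonal projection of $\mathbf 1$ on $\mathcal E$ has the form

$$
\varphi=E_0u+E_1G^{-1}v.
$$

**Lemma 3.2.** *In polynomial time one can find a rational $\zeta$ for which $G^{-1}v$ has no zero entry, and a set $Y\subset X_0$ of $288D$ nodes on which $\varphi\le1/2$.*

*Proof.* See the Appendix. ∎

We call the nodes in $Y$ *guards*.

### 3.3 The algorithm

The construction has a small parameter $\xi$ and a large parameter $\Lambda$, which are fixed in Section 4.

**Algorithm 1.** Construction of $g_o$.

1. Choose centres and guards by Lemma 3.2. Set $\rho=\min\{1,\frac12\min_i|(G^{-1}v)_i|\}$.

2. Set $\alpha=\xi^4$, $\tau=\xi^5$, $w=-(G+\alpha I)^{-1}v$ and $\hat F(s)=(w_i(s+f_i))_{i\le M}$. For small $\xi$ we have $|w_i|\ge\rho$.

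3. Attach to centre $i$ the folding system with weights $|w_i|\gamma_{ij}$. From now on $\nu,A,F,\beta,\kappa$ refer to the $M$ systems stacked together.

4. For $0\le\ell<d$, set $h_\ell=\tau^{d-\ell}$ and $\omega_\ell=\omega_{\ell+1}/h_\ell$, starting from $\omega_d=1$. In system $i$:
   - the entry $\nu_j^\pm$ has *level* $\ell=2j-2$ and node $x_i\pm h_\ell$;
   - the entry $\nu_j^0$ has level $\ell=2j-1$ and node $x_i+h_\ell$.

   An entry $\nu_x$ of level $\ell$ represents the mass $m_x\nu_x$, where $m_x=\omega_\ell/h_\ell^\ell\ge1$. Let $X$ consist of these nodes and the guards.

5. Let $\Omega$ be diagonal, with entry $\omega_\ell$ for row $\ell$ of each system. Set
$$\bar c=E_0\Omega\beta+E_1G^{-1}(G+\alpha I)\hat F(0).$$
Choose $b$ by interpolation so that $b=-\bar c$ on $Y$ and $b(x)=-\bar c(x)+\alpha\kappa_x/m_x$ at the other nodes of $X$.

6. Define $y$ by (7), put $B=\Lambda+S+\sum_j|y_j|$, and return $g_o$ from (3).

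For small $\xi$ the nodes are distinct and lie in $(-1,1)$. Also $|X|<290D$, so $2|X|<p$.

Below, the constants $C$ and those in $O(\cdot)$ depend only on the input and on Step 1. They do not depend on $\xi$, $\Lambda$ or $s$, and $\xi$ is assumed small in terms of them. We write $|\cdot|$ for the Euclidean norm of a coefficient vector.

The path will follow the line $\hat c(s)=\bar c-s\varphi$ closely. Consider a general element with nodes in $X$,

$$
c=\sum_{x\in X\setminus Y}m_x\nu_xK_x+\sum_{x\in Y}\mu_xK_x.
$$

**Lemma 3.3.** *There are matrices $\tilde A=A+O(\tau)$, $\tilde F=F+O(\tau)$ and $R=O(\tau)$, with the range of $R$ orthogonal to $\mathcal E$, such that*

$$
c-\hat c(s)=E_0z+E_1z'+R\nu+\sum_Y\mu_xK_x, \tag{11}
$$

*where*

$$
z=\Omega(\tilde A\nu-\beta)+su,\qquad z'=\tilde F\nu-G^{-1}(G+\alpha I)\hat F(s).
$$

*Moreover $\Omega^{-1}=O(\tau)$, and*

$$
J_s(c)+\tfrac12\|\hat c(s)\|^2=\tfrac12\|c-\hat c(s)\|^2+\alpha\kappa^T\nu+s\langle R\nu,\mathbf 1\rangle+s\sum_Y(1-\varphi(x))\mu_x. \tag{12}
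$$

*Proof.* See the Appendix. ∎

#### 3.3.1 Lower bound on the number of nodes

Write $s_+=\max(s,0)$. Call an index $i$ *violated at $s$* if $\operatorname{dist}(s_++f_i,\Gamma_i)\ge1/2$.

**Lemma 3.4.** *For $0\le s\le S$ we have $\|c_X(s)-\hat c(s)\|\le C\xi^2$. If $-\xi\le s\le S$ and at least $\Delta$ indices are violated at $s$, then $c_X(s)$ has at least $Md+\Delta$ masses of size at least $\rho/(8k)$.*

*Proof.* Let $0\le s\le S$. By (9) and Lemma 3.1(a), the equations $A\nu=\beta$, $F\nu=\hat F(s)$ have a bounded solution with entries at least $\rho/8$, and their matrix has full row rank. The equations $z=0$, $z'=0$ differ from these by $O(\alpha)$. They therefore also have a bounded nonnegative solution. With zero guard masses, it makes the right side of (12) at most $C\alpha$.

At every feasible point the last sum in (12) is nonnegative. So is $\alpha\kappa^T\nu+s\langle R\nu,\mathbf 1\rangle$, because $\kappa\ge1$ and $\tau=\xi\alpha$. Thus $\|c_X(s)-\hat c(s)\|^2\le C\alpha$, which is the first claim.

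Since $c_X$ is 1-Lipschitz, $\|c_X(s)-\hat c(s_+)\|\le C\xi$ for $-\xi\le s\le S$. Apply (11) to $c_X(s)$, with parameter $s_+$. The columns of $E_0$ and $E_1$ and the vectors $K_x$, $x\in Y$, are linearly independent by Hermite interpolation. Hence

$$
|z|+|z'|\le C(\xi+\tau|\nu|).
$$

As $\Omega^{-1}=O(\tau)$, this gives $|A\nu-\beta|\le C\tau(1+|\nu|)$. The even rows of $A$ sum the nonnegative entries of $\nu$, so $|\nu|\le C$. Consequently

$$
A\nu=\beta+O(\tau),\qquad F\nu=\hat F(s_+)+O(\xi).
$$

The set $\Gamma_i$ is symmetric. For a violated index, $(F\nu)_i$ is therefore at distance at least $\rho/2-C\xi\ge\rho/3$ from $|w_i|\Gamma_i$. Apply Lemma 3.1(b) to each system and use $m_x\ge1$. ∎

#### 3.3.2 Upper bound on the number of nodes

**Lemma 3.5.** *Let $1\le s\le S$ and suppose $s+f_i\in\Gamma_i$ for all $i$. Then there is a set $I$ of $Md$ nodes such that, on $X\setminus I$,*

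$$
q_X(s)\ge\chi:=\frac{\alpha\rho}{2\max_xm_x}.
$$

*Proof.* See the Appendix. ∎

## 4. Implementation

All operations in Algorithm 1 are rational. It remains to choose $\xi$ and $\Lambda$ with polynomially many bits.

Let $N$ be the encoding length of the input and of the output of Step 1. The constants in Section 3 are formed from dimensions, $1/\rho$, $1/\zeta$, $1/\|\varphi\|$, and norms of rational matrices and of their inverses or one-sided inverses. These matrices have encoding length polynomial in $N$, uniformly over the supports $I$. The matrices depending on $\alpha$ or $\tau$ are controlled as small perturbations of them.

By Cramer's rule, all the constants are bounded by $2^{N^a}$ for an absolute exponent $a$. Thus $\xi=2^{-N^{a'}}$ is small enough for an absolute integer $a'$. The numbers in Steps 2–5 then have polynomial length, since the powers of $\tau$ involved have exponents $O(d^2)$.

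The constant $C'$ of Lemma 2.2 is determined by $p$, $S$, $\|b\|$ and the spacing of $X\cup\{\pm1\}$. Its proof gives $\log C'\le\operatorname{poly}(N)$.

We also need a bound on small eigenvalues. For any $X'\subset X$, the matrix $\sum_{x\in X'}T(K_x)$ is rational, of polynomial encoding length, and positive semidefinite of rank $2|X'|$. The product of its nonzero eigenvalues is, up to sign, a nonzero coefficient of its characteristic polynomial. Each such eigenvalue is therefore at least $2^{-\operatorname{poly}(N)}$. Lemma 3.4 now gives a computable $\eta_1\ge2^{-\operatorname{poly}(N)}$ such that

$$
\sigma_{r+2\Delta}(T(c_X(s)))\ge\eta_1 \tag{13}
$$

whenever $-\xi\le s\le S$ and at least $\Delta$ indices are violated at $s$.

Finally, choose an integer $\Lambda\ge C'$ of polynomial length such that

$$
C'\Lambda^{-1/4}<\min\Bigl\{\chi,\ \xi^2,\ \frac{\eta_1}{2\sqrt p}\Bigr\},\qquad\frac{2SC'+C'^2}{\Lambda}\le\xi^2. \tag{14}
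$$

**Theorem 4.1.** *From data satisfying (9), one can compute in polynomial time a rational $g_o$ of length $n=2400kM-1$, rationals $t_0,\eta>0$, and a rational polynomial $\psi(\lambda)=\psi_2\lambda^2+\psi_0$ with $\psi_2>0$, with the following property. There is a continuous function $\lambda:[-t_0,S]\to[0,\|g_o\|]$ with $\lambda(-t_0)=0$ such that, for $r=2M(2k-1)$:*

*(i) $|\psi(\lambda(s))-s|\le1/8$ for $0\le s\le S$.*

*(ii) If $1\le s\le S$ and $s+f_i\in\Gamma_i$ for all $i$, then $g_{\lambda(s)}$ has order at most $r$.*

*(iii) If $-t_0\le s\le S$ and at least $\Delta\ge1$ indices are violated at $s$, then $\sigma_{r+2\Delta}(\lambda(s))\ge\eta$.*

*Proof.* Take $\lambda(s)$ from Lemma 2.1. By Lemmas 2.2 and 3.4 and (14),

$$
\|c(s)-\bar c+s\varphi\|\le C\xi^2,\qquad0\le s\le S. \tag{15}
$$

Lemma 3.2 shows that $\varphi\ne0$. Set

$$
\psi(\lambda)=\frac1{\|\varphi\|^2}\left(\frac{\lambda^2-\|g_o\|^2}{2t_0}+\langle\mathbf 1,\bar c\rangle\right).
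$$

Use (5), (14) and (15), together with $t_0\ge\Lambda$ and $\langle\mathbf 1,\varphi\rangle=\|\varphi\|^2$. They give $\psi(\lambda(s))=s+O(\xi^2)$, which proves (i).

Part (ii) follows from Lemmas 3.5 and 2.2.

For (iii), first let $s\ge-\xi$. Singular values change by at most the Frobenius norm of a perturbation. Thus (2), (13), (14) and Lemma 2.2 give the lower bound $\eta_1/2$.

Now let $s\le-\xi$. On $Y$ we have $W=0$ and $b=-\bar c$, so $q(0)=c(0)-\bar c$ there. By (15), this is at most $C\xi^2\le\xi/2$. Lemma 2.3 applies, and $r+2\Delta\le2D$ because $\Delta\le M$. We may take $\eta=\min\{\eta_1/2,\ 4D\xi/p\}$. ∎

## 5. Results

### 5.1 Hardness of finding a low order model

**Theorem 5.1.** *Fix $\delta\in(0,1)$. The input is $g_o\in\mathbb Z^n$, with $n$ odd, and positive integers $\lambda_0<\|g_o\|$, $r$ and $j$ with $r+n^{1-\delta}\le j\le p$, all in binary. It is NP-hard to distinguish between the following cases:*

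*(a) for some $\lambda\in[0,\lambda_0]$, the solution of (1) has order at most $r$;*

*(b) for every $\lambda\in[0,\lambda_0]$, we have $\sigma_j(\lambda)\ge1$.*

*This holds even for symmetric $g_o$, that is, for linear phase filters.*

*Proof.* We reduce from Subset Sum [14]. Given positive integers $a_1,\dots,a_m$ and a target $a_0$ with $1\le a_0\le\sum_{i=1}^m a_i$, it asks whether some subset sums to $a_0$.

*Congruences.* Put

$$
U=2\sum_{i=1}^m a_i,\qquad P_i=1+4mU\,m!\,i,\qquad\Pi=\prod_iP_i,\qquad Z_i=\Bigl\lfloor\frac{a_iP_i}U\Bigr\rfloor\frac\Pi{P_i}.
$$

The $P_i$ are pairwise coprime. Indeed, a common prime factor of $P_i$ and $P_l$ would divide $4mU\,m!\,(i-l)$, hence $4mU\,m!$, which is impossible. The number $Z_i$ is divisible by $P_l$ for $l\ne i$, and its residue $R_i$ modulo $P_i$ satisfies $0<R_i<P_i$.

Call an integer *admissible* if it is congruent to $0$ or $R_i$ modulo $P_i$ for every $i$. Since $\sum_iZ_i\le\Pi/2$, the Chinese remainder theorem shows that the admissible integers in $[0,\Pi)$ are exactly the subset sums of the $Z_i$. For every subset $\mathcal I$,

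$$
\Bigl|\sum_{i\in\mathcal I}\frac{Z_i}\Pi-\sum_{i\in\mathcal I}\frac{a_i}U\Bigr|\le\frac1{4U}.
$$

Set $S=\Pi/U\ge4$ and $Z_0=(a_0-\frac12)S$. Then $[Z_0,Z_0+S]\subset[2,\Pi-1]$. In a yes-instance, some admissible integer lies in $[Z_0+1,Z_0+S-1]$. In a no-instance, every admissible integer is at distance at least one from $[Z_0,Z_0+S]$.

*Weights.* Take the least $k$ with $2^{k-4}\ge\Pi$, and set

$$
\gamma_{i1}=R_i/2,\qquad\gamma_{il}=2^{l-3}P_i\ \ (2\le l\le k),\qquad f_i=Z_0-(P_i+R_i)/2.
$$

These satisfy (9), and

$$
\Gamma_i+(P_i+R_i)/2=\{0,R_i\}+P_i\cdot\{-2^{k-2}+1,\dots,2^{k-2}\}.
$$

In a yes-instance, some $s^*\in[1,S-1]$ therefore satisfies $s^*+f_i\in\Gamma_i$ for all $i$.

In a no-instance, some index is violated at every $s\in[0,S]$. Otherwise, for each $i$, the number $s+Z_0$ would be at distance less than $1/2$ from an integer with an allowed residue modulo $P_i$. These integers would coincide, giving an admissible integer too close to $[Z_0,Z_0+S]$.

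*The instance.* Repeat each index $\Delta=(2400km)^{\lceil1/\delta\rceil}$ times. Apply Theorem 4.1 with $M=m\Delta$, and set $j=r+2\Delta$. Since $n<\Delta^{1+\delta}$, we have $n^{1-\delta}\le\Delta$.

By bisection, find a rational $\lambda_0>0$ with $S-\frac34\le\psi(\lambda_0)\le S-\frac14$. Theorem 4.1(i) shows that such a number exists, and that $\lambda(s)<\lambda_0<\lambda(S)$ for $0\le s\le S-1$.

In a yes-instance, $\lambda(s^*)$ witnesses (a). In a no-instance, continuity shows that every $\lambda\in[0,\lambda_0]$ equals $\lambda(s)$ for some $s\in[-t_0,S]$. At least $\Delta$ indices are violated at this $s$, so $\sigma_j(\lambda)\ge\eta$.

Problem (1) is homogeneous. Multiplying $g_o$ and $\lambda_0$ by a common denominator that exceeds $1/\eta$ completes the reduction. ∎

**Corollary 5.2.** *Fix $\delta\in(0,1)$. Unless P = NP, no algorithm does either of the following for all rational inputs in time polynomial in their binary length:*

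*(i) given $g_o,\lambda_0,j,\varepsilon$, compute $\min_{\lambda\le\lambda_0}\sigma_j(\lambda)$ with squared error at most $\varepsilon$;*

*(ii) given $g_o,\lambda_0$, list rational grid points in $[0,\lambda_0]$, at least one of which gives an order less than $r^\star(\lambda_0)+n^{1-\delta}$.*

*Proof.* For (i), the minimum is $0$ in case (a) and at least $1$ in case (b), so $\varepsilon=1/9$ separates them.

For (ii), some listed point has $\sigma_j=0$ in case (a), and all have $\sigma_j\ge1$ in case (b). It suffices to evaluate $\sigma_j$ to within $1/3$ at each listed point in polynomial time. For $\lambda=0$ this is immediate.

For $0<\lambda<\|g_o\|$, the ellipsoid method [15] finds a feasible $g$ with objective gap $\vartheta$, in time polynomial in the input length and $\log(1/\vartheta)$. By optimality, $g_o-g_\lambda$ is $t>0$ times a subgradient of the objective at $g_\lambda$. Thus

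$$
t\|\mathcal H(g_\lambda)\|_*=\langle g_o-g_\lambda,g_\lambda\rangle\le\lambda\|g_\lambda\|\le\lambda\|\mathcal H(g_\lambda)\|_*,
$$

so $t\le\lambda$. The argument for (6) gives $\|g-g_\lambda\|^2\le2\lambda\vartheta$, and (2) transfers this accuracy to the singular values. ∎

**Remark 5.3.** Algorithm 2 of [1] performs task (i) with at most $1+n\|g_o\|^2/\varepsilon$ convex solves. Corollary 5.2 rules out a running time polynomial in the logarithm of $\|g_o\|^2/\varepsilon$, even for methods that never form a grid. It also explains why the reduction needs large numbers: if $\|g_o\|$ were polynomial in $n$, the grid of [1] would distinguish (a) from (b).

### 5.2 Number of grid points needed to track the order

The next bound needs no complexity assumption.

**Theorem 5.4.** *For all integers $k\ge3$ and $\Delta\ge1$, there are a rational $g_o$ of length $n=2400k\Delta-1$, an integer $r$, and parameters $\lambda_1<\dots<\lambda_{2^{k-1}}$ such that $g_{\lambda_l}$ has order at most $r$ for odd $l$ and at least $r+2\Delta$ for even $l$.*

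*In particular, for $\Delta=1$, a piecewise constant approximation of the path needs $2^{\Omega(n)}$ intervals if it is to reproduce the order, or all singular values up to a finite factor from above and below.*

*Proof.* Apply Theorem 4.1 with $M=\Delta$, $\gamma_{ij}=2^{j-1}$, $f_i=-2^{k-2}$ and $S=2^{k-1}$. Each $\Gamma_i$ consists of the odd integers of modulus less than $2^k$. Put $\lambda_l=\lambda(l)$. These parameters increase by (i), and their orders are given by (ii) and (iii).

Since $\sigma_{r+1}(\lambda_l)$ is alternately zero and positive, no interval of such an approximation contains two of them. ∎

## 6. Conclusion

Each instance of (1) can be solved to high accuracy in polynomial time, and by [1] the whole path can be approximated with a number of solves polynomial in $n\|g_o\|^2/\varepsilon$. We have shown that selecting the lowest order on the path within a tolerance is nevertheless NP-hard, even with an additive allowance below $n^{1-\delta}$. Unless P = NP, the guarantee of [1] cannot be improved to a polynomial-time search at exponentially high accuracy.

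These are worst-case statements for data with polynomially many bits. They do not determine the best power of $1/\varepsilon$ in an additive guarantee, and they do not exclude a constant-factor approximation of the order.

## 7. Appendix

*Proof of Lemma 2.2.* We allow $C'$ to increase from line to line.

The point $c=c(s)$ minimizes $J_s(c)+\Lambda\langle c,W\rangle$ over $\mathcal C$. The second term is nonnegative on $\mathcal C$ and vanishes when the nodes lie in $X$. Hence

$$
J_s(c)\le J_s(c_X(s))\le0,
$$

and so $\|c\|\le2\|b+s\|$. The total mass $\langle c,\mathbf 1\rangle$ is therefore at most $C'$. The polynomial $c+b+s$ and its first two derivatives are bounded by $C'$ on $[-1,1]$.

By (4), every node of positive mass in $c$ is a zero of $q=c+b+s+\Lambda W$. At such a zero $W\le C'/\Lambda$. Since $W(x)\ge\operatorname{dist}(x,X)^2/C'$, the zero is within $C'\Lambda^{-1/2}$ of $X$.

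For large $\Lambda$, these neighbourhoods of the nodes of $X$ are disjoint and $W''\ge1/C'$ on them. On each one, $q$ is nonnegative and strictly convex, so it has at most one zero there.

Move each mass of $c$ to the nearest node of $X$, obtaining $\tilde c$. Then $\|\tilde c-c\|\le C'\Lambda^{-1/2}$. By strong convexity,

$$
\tfrac12\|\tilde c-c_X(s)\|^2\le J_s(\tilde c)-J_s(c_X(s))\le J_s(\tilde c)-J_s(c)\le C'\Lambda^{-1/2}.
$$

This proves the distance bound.

In the neighbourhood of a node $x\in X$, we have $q\ge c+b+s\ge q_X(s)(x)-C'\Lambda^{-1/4}$. Under the last hypothesis, there is no zero near a node outside $I$. Thus $c$ has at most $|I|$ nodes. ∎

*Proof of Lemma 3.2.* The $i$th entry of $G^{-1}v$ is the coefficient of $e_{id}$ in the expansion of $\varphi$ in the basis $(e_{i\ell})$. Let

$$
Q_i(x)=(x-x_i)^d\prod_{l\ne i}(x-x_l)^{d+1}.
$$

This polynomial is orthogonal to all the basis vectors except $e_{id}$. So the entry is nonzero exactly when $\langle\varphi,Q_i\rangle\ne0$.

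Let $\zeta\to0$. Divided differences of $x\mapsto K_x$ at the centres, each repeated $d+1$ times, form a basis of $\mathcal E$. They converge to the independent vectors $\partial_x^\ell K_x/\ell!$ at $x=1$, for $\ell<D$. Hence $\varphi$ converges to the projection $\varphi_0$ of $\mathbf 1$ on the span of these vectors. Also $\langle\varphi,Q_i\rangle$ converges to $\langle\varphi_0,(x-1)^{D-1}\rangle$, the coefficient of the last of these vectors in $\varphi_0$.

By the formula for derivatives of Chebyshev polynomials, the $j$th entry of $\partial_x^\ell K_x$ at $x=1$ is

$$
\prod_{l=0}^{\ell-1}\frac{j^2-l^2}{2l+1}.
$$

The limiting span therefore consists of the sequences given by even polynomials in $j$ of degree at most $2D-2$.

Let $Q$ be the orthogonal polynomial of degree $2D-2$ for counting measure on $\{|j|<p\}$. It is even and has simple zeros, so $Q(0)\ne0$. Regarding $Q$ as the sequence $(Q(j))_j$, we get $\langle\varphi_0,Q\rangle=\langle\mathbf 1,Q\rangle=Q(0)\ne0$. Thus $\varphi_0$ has full degree in $j$, and its last coefficient is nonzero.

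Each entry of $G^{-1}v$ is consequently a nonzero rational function of $\zeta$. Cramer's rule for the Gram matrix of the $e_{i\ell}$ bounds the degree of its numerator by $2pD$. One of the values $\zeta=1/(2M+l)$, $1\le l\le2pDM+1$, makes all $M$ entries nonzero, and we test them in turn.

For the guards, note that $\varphi$ is a limit of linear combinations of $D$ vectors $K_x$. So $\operatorname{rank}T(\varphi)\le2D$, and (2) gives

$$
\|\varphi\|^2=\langle\varphi,\mathbf 1\rangle=\operatorname{tr}T(\varphi)/p\le\sqrt{2D/p}\,\|\varphi\|.
$$

By (8), at most $72D$ points of $X_0$ have $\varphi>1/2$. At least $288D$ points remain. ∎

*Proof of Lemma 3.3.* Consider a node $x=x_i\pm h_\ell$ of level $\ell$. Taylor expansion gives

$$
m_xK_x=\sum_{l=0}^d\omega_l\,(\pm1)^l\,\frac{\omega_\ell h_\ell^{\,l-\ell}}{\omega_l}\,e_{il}+O\bigl(\omega_\ell h_\ell^{\,d+1-\ell}\bigr).
$$

The fraction equals

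$$
\prod_{a=\ell}^{l-1}\frac{h_\ell}{h_a}\quad(l\ge\ell),\qquad\prod_{a=l}^{\ell-1}\frac{h_a}{h_\ell}\quad(l<\ell).
$$

It is one for $l\in\{\ell,\ell+1\}$ and at most $\tau$ otherwise. The remainder is of order $h_\ell$ times the fraction for $l=d$, so it is $O(\tau)$.

The two leading coefficients, $(\pm1)^\ell$ and $(\pm1)^{\ell+1}$, are exactly the coefficients of $\nu_x$ in $L_\ell$ and $L_{\ell+1}$. The variable $\nu_x$ occurs in no other form $L_l$.

Split each $e_{id}$ and each remainder into components in the range of $E_0$, in the range of $E_1$, and orthogonal to $\mathcal E$. Since $\omega_l\ge1/\tau$ for $l<d$, the first components change the rows of $A$ by only $O(\tau)$. We obtain

$$
\sum_{X\setminus Y}m_x\nu_xK_x=E_0\Omega\tilde A\nu+E_1\tilde F\nu+R\nu.
$$

The definition of $w$ gives

$$
\hat c(s)=E_0(\Omega\beta-su)+E_1G^{-1}(G+\alpha I)\hat F(s),
$$

and subtracting proves (11).

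By the choice of $b$, we have $\langle c,b\rangle=-\langle c,\bar c\rangle+\alpha\kappa^T\nu$. Completing the square in $J_s$, and using that $\mathbf 1-\varphi$ is orthogonal to $\mathcal E$, gives (12). ∎

*Proof of Lemma 3.5.* Apply Lemma 3.1(c) to every system. This gives $\nu^*$, $I$ and $\pi$ with $|I|=Md$, $A\nu^*=\beta$ and $F\nu^*=\hat F(s)$. Both $\nu^*$ and $\pi$ are $O(1)$.

Minimize $J_s$ over the masses on $I$ without sign constraints, keeping all other masses zero. We show that the minimizer $c$ is $c_X(s)$.

The matrix $\tilde A_I$ has a bounded inverse, so we may use $z$ as the variable:

$$
\nu_I=\tilde A_I^{-1}\bigl(\beta+\Omega^{-1}(z-su)\bigr)=\nu_I^*+O\bigl(\tau(1+|z|)\bigr).
$$

The first three terms on the right of (11) are mutually orthogonal. Hence the right side of (12) is at least $|z|^2/C-C(1+|z|)$, while at $z=0$ it is at most $C$. The minimizer therefore has $|z|\le C$. It follows that

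$$
\nu=\nu^*+O(\tau),\qquad Gz'=-\alpha F\nu^*+O(\tau).
$$

In particular, the masses on $I$ are positive.

Put $\pi'=\Omega E_0^TE_0z$. By (11) and (12), the gradient with respect to all entries of $\nu$ is

$$
\begin{aligned}
\nabla_\nu J_s&=\tilde A^T\pi'+\tilde F^TGz'+R^T(R\nu+s\mathbf 1)+\alpha\kappa\\
&=\tilde A^T\pi'+\alpha(\kappa-F^TF\nu^*)+O(\tau).
\end{aligned}
$$

It vanishes on $I$. Comparison with Lemma 3.1(c) on $I$ gives $\pi'=\alpha\pi+O(\tau)$. Outside $I$, the gradient is then at least $\alpha\rho-C\tau\ge\alpha\rho/2$. Its entry at $x$ equals $m_x(c+b+s)(x)$, so $c+b+s\ge\chi$ at these nodes.

It remains to check the guards. We have $z=(E_0^TE_0)^{-1}\Omega^{-1}\pi'=O(\tau)$ and $z'=O(\alpha)$, so $c-\hat c(s)=O(\alpha)$. For $x\in Y$,

$$
(c+b+s)(x)=(c-\hat c(s))(x)+s(1-\varphi(x))\ge\tfrac12-C\alpha\ge\chi.
$$

All the optimality conditions hold, so $c=c_X(s)$. ∎
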